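# The Price of the Seller's Time in Online Bilateral Trade

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous protocol for repeated bilateral trade, a seller is queried only after a buyer has accepted the price. Bacchiocchi et al. [2025] introduced it to save the sellers' time, and proved that it retains $\tilde O(T^{2/3})$ regret for independent valuations with bounded densities. We determine how much time can be saved under these assumptions, for any fixed density bound $L\ge7$. Every algorithm with worst-case regret $\tilde O(T^{2/3})$ has $\tilde\Omega(T)$ offers refused by sellers in some market whose unique optimal price no seller refuses. More generally, suppose that the expected burden on the sellers may exceed that of the best fixed price by a budget between $\log^4T$ and $T/\log T$. With a budget $W$ on refused offers, the minimax regret is $\Theta(T/W^{1/3})$. With a budget $Q$ on all queries, it is $\Theta(T/Q+\min\{T^{3/4},T/Q^{1/3}\})$, which stays at $T^{3/4}$ from $Q=T^{1/4}$ to $Q=T^{3/4}$. The upper bounds use one price per round. The lower bounds hold even for a broker who knows the buyers' distribution, posts two prices, and balances the budget only in expectation over the whole horizon.

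## 1 Introduction

Bilateral trade asks a broker to arrange a sale between a seller and a buyer whose valuations are private. Myerson and Satterthwaite [1983] showed that incentive, participation and budget constraints generally rule out full efficiency. The online version of the problem [Cesa-Bianchi et al., 2024] sets a more modest target. The broker posts prices to $T$ successive pairs of agents and competes with the gain from trade of the best fixed price. If valuations are independent with bounded densities and both answers are observed, the optimal regret is of order $T^{2/3}$.

Bacchiocchi et al. [2025] point out that answering offers is a burden for sellers, who may serve many customers on a platform. They therefore ask the buyer first and forward only accepted offers. They show that $\tilde O(T^{2/3})$ regret is still attainable.

Their result controls *when* a seller is queried, but not *how often*. The frequency depends on the prices: a low price is accepted by many buyers, so it reaches many sellers, who often decline it. Even a broker who knows the best price must query some sellers, and this gives a natural benchmark.

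*Can a broker learn at the optimal rate while taking about as much of the sellers' time as the best fixed price does? If not, how much regret does each saved query cost?*

**Our Results** We consider two measures, both in expectation and both relative to the best fixed price. The *excess queries* count all offers that reach a seller. The *excess waste* counts those that the seller refuses. We assume independent valuations with densities bounded by a constant $L\ge7$.

The answer to the first question is negative. Worst-case regret $\tilde O(T^{2/3})$ forces both measures to be $\tilde\Omega(T)$ (Corollary 1). This happens in a market where the optimal price wastes no query at all. Thus, at the optimal regret rate, no algorithm improves by more than logarithmic factors on the worst-case excess of querying every seller.

We answer the second question up to factors that depend only on $L$ (Theorem 3).

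| Budget | Range | Minimax regret |
|---|---|---|
| Excess waste at most $W$ | $\log^4T\le W\le T/\log T$ | $\Theta(T/W^{1/3})$ |
| Excess queries at most $Q$ | $\log^4T\le Q\le T^{1/4}$ | $\Theta(T/Q)$ |
| | $T^{1/4}\le Q\le T^{3/4}$ | $\Theta(T^{3/4})$ |
| | $T^{3/4}\le Q\le T/\log T$ | $\Theta(T/Q^{1/3})$ |

If both budgets are imposed, the rates add. The plateau is a threshold phenomenon. Regret equal to a large multiple of $T^{3/4}$ is attainable with $O(T^{1/4})$ excess queries, while a small multiple requires $\Omega(T^{3/4})$.

### 1.1 Challenges and Techniques

The $\Omega(T^{2/3})$ bound of Cesa-Bianchi et al. [2024] uses two markets that can be told apart only at unprofitable prices. Chen et al. [2025] and Bachoc et al. [2026] use the same structure. At accuracy $\varepsilon$, such a pair is distinguished by $O(\varepsilon^{-2})$ queries, whereas we need to force $\Omega(\varepsilon^{-3})$.

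We use exponential distributions to make the gain from trade flat on an interval. We then hide a better price in one of $\Theta(1/\varepsilon)$ places, as Kleinberg and Leighton [2003] do for one-sided pricing. Three further points need care.

- The gain at a price depends on integrals of the distributions. Our perturbations have integral zero, so their effect stays local.
- A broker who can subsidize trades may beat every fixed price. In our base market, no pair of prices makes gain *plus profit* exceed the flat level.
- Excess queries can be cancelled by skipping rounds. We show that each exploratory query costs a constant in regret or in excess queries, whatever the broker does in other rounds.

For the upper bound, we use the fact that both burdens are nonincreasing in the price. The algorithm estimates the optimal *value* from below. It then lowers the price until that value is met, so that it stays above the optimal price with high probability. To reach the left end of the plateau, it first skips enough rounds to offset its exploration. This is impossible if the optimal price generates almost no queries, so a cheap preliminary test screens out such markets.

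### 1.2 Related Works

The protocol is that of Bacchiocchi et al. [2025]. Our scouting phase follows theirs, which builds on Cesa-Bianchi et al. [2024]. We also use their observation that errors on the seller's side are damped by the buyer's acceptance probability. Global budget balance is studied by Bernasconi et al. [2024], Chen et al. [2025] and Jin [2026], and Lunghi et al. [2026] trade regret against violations of it. To our knowledge, the trade-off with the sellers' burden has not been determined before.

The closest work outside bilateral trade concerns bandits with cost subsidy. For $K$ arms with known costs and observed rewards, Sinha et al. [2021] show that the minimax sum of reward regret and cost regret is $\tilde\Theta(K^{1/3}T^{2/3})$. Taking $K=T^{1/4}$ suggests the exponent $3/4$, and Lemma 3 uses the same kind of testing argument as their lower bound. Their cost regret is clipped at zero in each round, so savings cannot offset exploration. In our problem they can, and this produces the plateau. Estimating the best value and then examining arms from the cheapest is the plan of Juneja et al. [2025].

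Our search phase plays the role of MOSS [Audibert and Bubeck, 2009]. Its bonus is inversely proportional to the sample count, a form used by Simchi-Levi et al. [2022]. Lemma 9(c) is a variant of the logarithmic fixed-price approximation of Colini-Baldeschi et al. [2017].

## 2 Preliminaries

### 2.1 Bilateral Trade

A *market* consists of independent valuations $S$ and $B$ in $[0,1]$, for the seller and the buyer, with densities at most $L$. The pairs $(S_t,B_t)$, $t\in[T]$, are independent copies of $(S,B)$. Constants in asymptotic notation may depend on $L$, and logarithms are natural. Define

$$F(p)=\mathbb P[S\le p],\quad G(p)=\mathbb P[B\ge p],\quad A(p)=\int_p^1G,\quad C(p)=\int_0^pF .$$

Writing $B-S=(B-p)+(p-S)$ gives the decomposition of the expected gain from trade [Cesa-Bianchi et al., 2024, Lemma 1]:

$$g(p):=\mathbb E\big[(B-S)\mathbb I\{S\le p\le B\}\big]=F(p)A(p)+G(p)C(p).$$

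Note that $A\le G$ and $g\le G$. The function $g$ is continuous. We write $g^\star$ for its maximum and $p^\star$ for its largest maximizer.

### 2.2 Measuring the Seller's Time

At round $t$, an *algorithm* chooses $P_t\in[0,1]$ and observes whether $B_t\ge P_t$. If so, the seller is *queried*, and the algorithm observes whether $S_t\le P_t$. The query is *wasted* if the seller refuses. Posting the price $1$ skips the round, since $G(1)=0$.

The regret, the excess queries and the excess waste are

$$\begin{aligned}
R_T&=Tg^\star-\mathbb E[\text{total gain from trade}],\\
Q_T&=\mathbb E[\text{number of queries}]-T\,G(p^\star),\\
W_T&=\mathbb E[\text{number of wasted queries}]-T\,G(p^\star)(1-F(p^\star)).
\end{aligned}$$

Both $G$ and $G(1-F)$ are nonincreasing, so $p^\star$ is the most demanding benchmark among the optimal prices.

Our lower bounds cover a larger class. A *relaxed algorithm* knows the distribution of $B$ and chooses a seller price $P_t$ and a buyer price $P'_t$ in $[0,1]$. The seller is queried if $B_t\ge P'_t$. If moreover $S_t\le P_t$, trade occurs, with gain $B_t-S_t$ and profit $P'_t-P_t$ for the broker. The value $B_t$ is revealed after the round. We require only that the expected total profit be nonnegative in every market. Every algorithm is a relaxed algorithm.

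## 3 Lower Bounds

In this section $L\ge7$. We fix $T^{-1/2}\le\varepsilon\le1/672$ and a relaxed algorithm with $R_T\le\varepsilon T$ in every market.

### 3.1 Build a Flat Market

We describe the markets of Sections 3.1 and 3.2 on $[-3,4]$, adjusting the limits of the integrals $A$ and $C$ accordingly. The map $x\mapsto(x+3)/7$ takes them to $[0,1]$. It multiplies densities by $7$ and divides gains and profits by $7$. In the stretched coordinates, densities at most $1$ are therefore admissible, and the regret of our algorithm is at most $7\varepsilon T$.

For $d\ge0$, let $\tau(d)=\max\{1-d,\,(3-d)/5,\,0\}$ and $\bar\tau(d)=\int_d^\infty\tau$. Then $\tau(0)=\bar\tau(0)=1$, and

$$(1+2d)\tau(d)+\bar\tau(d)\le2. \tag{1}$$

Indeed, the left side is $2-3d^2/2$ on $[0,1/2]$. On $[1/2,3]$ it is $(14w-3w^2)/10\le49/30$, where $w=3-d$. Beyond $3$ it vanishes.

For $\eta\in[0,\varepsilon]$, define the market $\nu_\eta$ by

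$$F(p)=\begin{cases}e^{-1}\tau\big(\tfrac{-p}{1-\eta}\big)&p\le0,\\ e^{p-1}&0\le p\le1,\\ 1&p\ge1,\end{cases}\qquad
G(q)=\begin{cases}1&q\le0,\\ e^{-q}&0\le q\le1,\\ e^{-1}\tau(q-1)&q\ge1.\end{cases}$$

Both densities are at most $1$. With seller price $p$ and buyer price $q$, the expected sum of gain and profit is

$$\Lambda(p,q)=F(p)A(q)+G(q)C(p)+2(q-p)F(p)G(q). \tag{2}$$

**Lemma 1.** *In $\nu_\eta$, we have $g(p)=2/e-\eta e^{-1-p}$ on $[0,1]$, and $p^\star=1$. This maximizer is unique if $\eta>0$. Moreover, $\Lambda(p,q)\le2/e$ for all $p,q$.*

*Proof.* On $[0,1]$ we have $A(p)=e^{-p}$ and $C(p)=e^{p-1}-\eta/e$, which gives the formula for $g$. Lowering the price below $0$ only removes trades. Raising it above $1$ also only removes trades, and does so with positive probability. This proves the claims about $p^\star$.

Replacing $p>1$ by $1$, or $q<0$ by $0$, leaves the trades unchanged and does not decrease the profit. So assume $p\le1$ and $q\ge0$, and put $\bar p=\max\{p,0\}$ and $\bar q=\min\{q,1\}$. Write $\Lambda=G(q)U(p)+F(p)V(q)$, where

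$$U(p)=C(p)+(1-2p)F(p),\qquad V(q)=A(q)+(2q-1)G(q).$$

We claim that $U(p)\le2(1-\bar p)F(\bar p)$ and $V(q)\le2\bar q\,G(\bar q)$. On $[0,1]$ this follows from $C\le F$ and $A=G$. For $p=-d<0$, we have $F(p)\le\tau(d)/e$ and $C(p)\le\bar\tau(d)/e$, so (1) gives $U(p)\le2/e$. For $q=1+d>1$, (1) gives $V(q)\le2/e$. This proves the claim.

Both upper bounds are nonnegative, and $F(p)\le F(\bar p)$ and $G(q)\le G(\bar q)$. Hence, with $x=\bar q-\bar p$,

$$\Lambda(p,q)\le2(1+x)F(\bar p)G(\bar q)=\tfrac2e(1+x)e^{-x}\le\tfrac2e.\qquad\square$$

Since $F(1)=1$, no seller refuses the price $p^\star$ in $\nu_\eta$.

### 3.2 Hide a Better Price

Let $J=\lfloor1/(672\varepsilon)\rfloor$ and $h=1/(8J)$, so that $84\varepsilon\le h\le168\varepsilon$. Split $[0,1/2)$ into consecutive intervals $I_1,\dots,I_J$ of length $4h$. Let $\varphi_j$ be the continuous function that vanishes outside $I_j$ and has slopes $1/3$, $-1/3$ and $1/3$ on the first quarter, middle half and last quarter of $I_j$. Then $|\varphi_j|\le h/3$. Its primitive $\Phi_j(p)=\int_{-3}^p\varphi_j$ takes values in $[0,h^2/3]$ and also vanishes outside $I_j$.

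*Market $j$* is obtained from $\nu_\eta$ by replacing $F$ with $F+\varphi_j$. It is admissible, since its seller density on $I_j$ lies between $e^{-1}-1/3>0$ and $e^{-1/2}+1/3<1$. We use the subscript $j$ for this market and the subscript $0$ for $\nu_\eta$.

**Lemma 2.** *We have $g_j^\star\ge2/e+h/6$ and $\Lambda_j(p,q)\le2/e+3h\,G(q)\,\mathbb I\{p\in I_j\}$.*

*Proof.* We have $g_j=g_0+\varphi_jA+\Phi_jG$. At the peak of $\varphi_j$, this is at least $2/e-\eta/e+e^{-1/2}h/3$. Since $\eta\le h/84$, the first claim follows. By (2),

$$\Lambda_j(p,q)-\Lambda_0(p,q)=\varphi_j(p)\big[A(q)+2(q-p)G(q)\big]+\Phi_j(p)G(q).$$

This vanishes for $p\notin I_j$. For $p\in I_j$, the bound $0\le A(q)\le(4-q)G(q)$ places the bracket in $[-7G(q),8G(q)]$. The difference is then at most $(8h/3+h^2/3)G(q)\le3hG(q)$. Lemma 1 completes the proof. $\square$

Let $M_j$ count the queries with seller price in $I_j$, and let $M=\sum_jM_j$. The algorithm must examine every interval, even when nothing is hidden there.

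**Lemma 3.** *We have $\mathbb E_0[M]\ge c_0\varepsilon^{-3}$, where $c_0=1/(8\cdot36^2\cdot168^3)$.*

*Proof.* The expected profit in market $j$ is nonnegative. So the expected total gain there is at most

$$\mathbb E_j\sum_t\Lambda_j(P_t,P'_t)\le2T/e+3h\,\mathbb E_j[M_j].$$

The regret is thus at least $hT/6-3h\,\mathbb E_j[M_j]$. It is also at most $7\varepsilon T\le hT/12$. Hence $\mathbb E_j[M_j]\ge T/36$.

The observations in markets $0$ and $j$ have different conditional laws only at queries in $I_j$. There the acceptance probabilities lie in $[1/3,2/3]$ and differ by at most $h/3$. The Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ shows that each such query contributes divergence at most $h^2/2$.

Put $x=\mathbb E_0[M_j]$. By the chain rule, the laws of the history, including the random seed, satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le h^2x/2$. Since $0\le M_j\le T$, Pinsker's inequality gives

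$$T/36\le\mathbb E_j[M_j]\le x+\tfrac12Th\sqrt x .$$

If $x<(36h)^{-2}$, both terms on the right are below $T/72$, because $h^2T\ge1$. So $x\ge(36h)^{-2}$. Summing over the $1/(8h)$ intervals and using $h\le168\varepsilon$ proves the lemma. $\square$

### 3.3 Count the Queries

Small query budgets meet a second obstacle: the broker must find out whether trading is worthwhile at all. The next lemma, proved in the Appendix, compares a market with almost no gain from trade to one with a few cheap sellers.

**Lemma 4.** *There is a market in which every optimal price $p$ has $G(p)\le1/T$ and $Q_T\ge1/(30\varepsilon)$.*

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $L\ge7$ and $T^{-1/2}\le\varepsilon\le1/672$, and let a relaxed algorithm have $R_T\le\varepsilon T$ in every market. Then, for every $\eta\in[0,\varepsilon]$:*

1. *$W_T\ge c\varepsilon^{-3}$ in $\nu_\eta$;*
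2. *if $\varepsilon\le cT^{-1/4}$, then $Q_T\ge c\varepsilon^{-3}$ in $\nu_\eta$;*
3. *$Q_T\ge c/\varepsilon$ in some market.*

*Proof.* Take $c=c_0/168$. Part 3 follows from Lemma 4. A query at a price below $1/2$ is refused with probability at least $1-e^{-1/2}>1/3$, and the benchmark wastes none. So Lemma 3 gives part 1.

For part 2, we remain in the stretched coordinates, where $S\le1$. Let $\mu=\mathbb E[1-S]=C(1)\in(0,1]$. Then

$$g^\star=\mathbb E[(B-1)_+]+\mu\,G(1),\qquad \mathbb E\big[(1-S)\mathbb I\{S>\tfrac12\}\big]=1-\tfrac32e^{-1/2}>\tfrac1{12}.$$

Given $B_t=b$, a query at seller price $p$ has expected gain

$$(b-1)F(p)+\mathbb E\big[(1-S)\mathbb I\{S\le p\}\big]\le(b-1)_++\mu-\tfrac1{12}\mathbb I\{p<\tfrac12\}.$$

A round without a query has gain $0\le(b-1)_+$. Summing over rounds, the expected total gain is at most $Tg^\star+\mu Q_T-\mathbb E_0[M]/12$. Therefore

$$\mu Q_T\ge\frac{c_0}{12\varepsilon^3}-7\varepsilon T .$$

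If $\varepsilon\le cT^{-1/4}$, then $\varepsilon^4T\le c_0/168$, and the right side is at least $c_0/(24\varepsilon^3)$. $\square$

Taking $\varepsilon=T^{-1/3}\log^aT$ and $\eta=\varepsilon$ gives the following consequence. It applies in particular to the algorithm of Bacchiocchi et al. [2025].

**Corollary 1.** *Fix $a\ge0$ and $L\ge7$, and let $T$ be large enough. Suppose that a relaxed algorithm has $R_T\le T^{2/3}\log^aT$ in every market. Then there is a market with a unique optimal price, which no seller refuses, in which $Q_T$ and $W_T$ are both at least $cT/\log^{3a}T$.*

If ties among optimal prices are allowed, the single market $\nu_0$ works for all algorithms and all large horizons.

## 4 Algorithm

We return to valuations in $[0,1]$ and to one price per round.

### 4.1 Additional Notation

Let $\ell=\log T$. The algorithm receives $T$, $L\ge1$, and an accuracy $\varepsilon$ with

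$$(\ell/T)^{1/3}\le\varepsilon\le1/\ell. \tag{3}$$

Its parameters are

$$K=\lceil L/\varepsilon\rceil,\quad m=\lceil1/\varepsilon\rceil,\quad H=\lceil108\ell/\varepsilon\rceil,\quad N=K\lceil\varepsilon^{-2}\rceil,\quad N'=\lceil6\ell/\varepsilon^2\rceil .$$

We also set $\omega(n)=\varepsilon+6\ell/(\varepsilon n)$ and

$$n_0=m\lceil\ell\rceil+KH=O(\ell/\varepsilon^2),\qquad n_1=n_0+N+N'=O(\varepsilon^{-3}).$$

The grid is $p_k=k/K$ for $k\in[K]$. From now on, $F_k,G_k,A_k,C_k,g_k$ denote values at $p_k$.

Given a sample of rounds at $p_k$, let $\hat G_k$ be the fraction with a query and $\hat Z_k$ the fraction with a trade. Set $\hat F_k=\hat Z_k/\hat G_k$, with $0/0=0$. The scouting samples define, once and for all,

$$\hat A_k=\Big(\frac1K\sum_{i>k}\hat G_i-\varepsilon\Big)_+,\qquad \hat C_k=\frac1K\sum_{i\le k}\hat F_i .$$

The *score* of any sample at $p_k$ is $\hat g_k=\hat F_k\hat A_k+\hat G_k\hat C_k$. It estimates $\tilde g_k=F_k\hat A_k+G_k\hat C_k$. Within each phase, $\hat g_{k,n}$ denotes the score of the first $n$ rounds that the phase spends at $p_k$.

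### 4.2 Algorithm Description

**Algorithm 1** (stop when $T$ rounds have elapsed)

1. **Screening**, only if $\varepsilon\ge T^{-1/4}$. For $j=1,\dots,\lceil\ell\rceil$, post $m$ independent uniform prices. If fewer than $j$ trades have occurred in total after block $j$, *quit*: post $1$ forever.
2. **Scouting.** Post each $p_k$ for $H$ rounds. Compute $\hat A_k$, $\hat C_k$ and $u=(\max_k\hat g_{k,H}-11\varepsilon)/2$.
3. **Pause**, only if $\varepsilon\ge T^{-1/4}$. Post $1$ for $\lceil n_1/u\rceil$ rounds if $u>0$, and forever otherwise.
4. **Search**, for $N$ rounds. Post each $p_k$ once. Then always post a price maximizing $\hat g_{k,n}+1/(\varepsilon n)$, where $n$ is its current count in this phase.
5. **Validation.** Let $p_{\hat k}$ be the price of a uniformly random search round. Post it $N'$ times and set $v=\hat g_{\hat k,N'}-13\varepsilon$.
6. **Descent.** For $k=K,K-1,\dots,1$, post $p_k$ until the first $n$ with $\hat g_{k,n}+\omega(n)<v$. If the grid is exhausted, post $1$ forever.

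With high probability, both $u$ and $v$ are lower bounds on $g^\star$. The crude bound $u$ sets the length of the pause, since each skipped round saves $G(p^\star)\ge g^\star\ge u$ queries. The accurate bound $v$ tells the descent when to stop.

## 5 Regret Analysis

Throughout, $T$ is large enough in terms of $L$. In particular, $T\ge\max\{8,K\}$. We give each phase an independent infinite stream of observations for each grid price. This leaves the law of the run unchanged and defines all statistics, even for phases that are cut short or never reached. The lemmas of this section are proved in the Appendix.

### 5.1 Round the Optimal Price Upward

Let $k^\star$ be the least index with $p_{k^\star}\ge p^\star$. Raising the price from $p^\star$ to $p_{k^\star}$ loses a trade only if $B$ lies between the two. Hence $g_{k^\star}\ge g^\star-L/K\ge g^\star-\varepsilon$.

### 5.2 Define a Clean Event

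Despite the censoring, scores concentrate like averages of bounded rewards.

**Lemma 5.** *Fix $\hat A_k\in[0,G_k]$ and $\hat C_k\in[0,1]$. For a fresh stream at $p_k$ and all $x,y>0$,*

$$\mathbb P\big[\exists n\ge1:\ |\hat g_{k,n}-\tilde g_k|>x+y/n\big]\le4e^{-xy/2}.$$

**Lemma 6.** *There is an event $\mathcal E_1$, determined by the scouting samples, with probability at least $1-1/T$, on which*

$$\hat A_k\le G_k\ \text{ and }\ |\tilde g_k-g_k|\le5\varepsilon\ \text{ for all }k,\qquad u\le g^\star\le4u+29\varepsilon .$$

In particular, $\tilde g_{k^\star}\ge g^\star-6\varepsilon$ on $\mathcal E_1$.

Let $\mathcal E_2$ be the event that $|\hat g_{k,n}-\tilde g_k|\le\omega(n)$ for all $n$, in the validation stream at $p_{\hat k}$ and in all $K$ descent streams. By Lemma 5, it fails with probability at most $4(K+1)T^{-3}\le1/T$ given $\mathcal E_1$. So the *clean event* $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability at least $1-2/T$.

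### 5.3 Bound the Regret and the Seller's Time

**Lemma 7.** *Given any scouting outcome in $\mathcal E_1$, the full search phase has expected regret at most $30\varepsilon N$, and $\mathbb E[g^\star-g_{\hat k}]\le30\varepsilon$.*

**Lemma 8.** *On $\mathcal E$, the descent posts only prices at least $p^\star$. The sum of $g^\star-g(P_t)$ over its rounds is at most $T(g^\star-g_{\hat k}+27\varepsilon)+K(1+12\ell/\varepsilon)$.*

Let $\theta=\int_0^1FG$ be the probability of trade at a uniform price. It equals $\mathbb E[(B-S)_+]$, so $\theta\ge g^\star$.

**Lemma 9.** *Suppose that screening is run.*

- *(a) We have $\theta\cdot\mathbb P[\text{quit}]\le8\varepsilon$.*
- *(b) If $m\theta\le e^{-2}$, the whole run makes at most $2m+1$ queries in expectation.*
- *(c) If $\theta>0$, then $g^\star\ge\theta/(2\log(2/\theta))$.*

**Theorem 2.** *For each $L\ge1$ there is $\kappa\ge1$ such that, for all large enough $T$ and all $\varepsilon$ satisfying (3), Algorithm 1 guarantees in every market*

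$$R_T\le\kappa\varepsilon T,\qquad W_T\le\kappa\varepsilon^{-3},\qquad Q_T\le\kappa\varepsilon^{-3}.$$

*If also $\varepsilon\ge T^{-1/4}$, then $Q_T\le\kappa/\varepsilon$.*

*Proof.* **Regret.** The complement of $\mathcal E$ contributes at most $2$. By (3), $\ell/\varepsilon^2\le\varepsilon T$. So screening, scouting and validation last $O(\varepsilon T)$ rounds. Quitting costs at most $8\varepsilon T$ by Lemma 9(a). By Lemmas 7 and 8, the search and the descent together cost $O(\varepsilon T+\ell/\varepsilon^2)=O(\varepsilon T)$.

On $\mathcal E_1$ we have $g^\star\le4u+29\varepsilon$ and $u\le1$. So the pause costs at most $4(n_1+1)+29\varepsilon T$, whatever the sign of $u$. It is run only when $\varepsilon^{-3}\le\varepsilon T$, so this cost is also $O(\varepsilon T)$.

**General bounds on the excess.** We have $Q_T=\mathbb E\sum_t(G(P_t)-G(p^\star))$, and the same formula with $G(1-F)$ gives $W_T$. Both are therefore at most the expected number of rounds with $P_t<p^\star$. On $\mathcal E$, Lemma 8 confines these rounds to phases 1, 2, 4 and 5, of total length at most $n_1$. Hence $Q_T,W_T\le n_1+2$.

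**Queries when $\varepsilon\ge T^{-1/4}$.** If $m\theta\le e^{-2}$, apply Lemma 9(b). Otherwise $\theta\ge\varepsilon/15$, and Lemma 9(c) gives $g^\star\ge\varepsilon/(30\ell)$ for large $T$. Since $\varepsilon^3T\ge T^{1/4}$ and $n_0=O(\ell/\varepsilon^2)$, for large $T$ we get

$$T\,G(p^\star)\ge Tg^\star\ge n_0 .$$

Consider an outcome in $\mathcal E$. If the run never gets past the pause, then $\sum_tG(P_t)\le n_0\le TG(p^\star)$. Otherwise it completes a pause of length $d\ge n_1/u\ge n_1/G(p^\star)$, and

$$\sum_tG(P_t)\le n_1+(T-d)\,G(p^\star)\le T\,G(p^\star).$$

Thus $Q_T\le T\,\mathbb P[\mathcal E^c]\le2$. $\square$

Let $R^\star(Q,W)$ be the infimum of the worst-case regret over algorithms that have $Q_T\le Q$ and $W_T\le W$ in every market. Either budget may be infinite.

**Theorem 3.** *Fix $L\ge7$ and let $T$ be large enough. If $\log^4T\le\min\{Q,W\}\le T/\log T$, then*

$$R^\star(Q,W)=\Theta\Big(\frac T{W^{1/3}}+\frac TQ+\min\Big\{T^{3/4},\frac T{Q^{1/3}}\Big\}\Big).$$

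*The same holds if the infimum is over relaxed algorithms.*

*Proof.* Let $r=\max\{W^{-1/3},\,Q^{-1},\,\min\{T^{-1/4},Q^{-1/3}\}\}$. The claim is that $R^\star=\Theta(rT)$. For large $T$, the assumptions give $(\ell/T)^{1/3}\le r\le\ell^{-4/3}$.

For the upper bound, run Algorithm 1 with $\varepsilon=\kappa r$, which satisfies (3) for large $T$. Then $W_T\le\kappa\varepsilon^{-3}\le W$. If $Q^{-1/3}\le T^{-1/4}$, then likewise $Q_T\le\kappa\varepsilon^{-3}\le Q$. Otherwise $\varepsilon\ge T^{-1/4}$, and $Q_T\le\kappa/\varepsilon\le Q$.

For the lower bound, suppose that a relaxed algorithm meets both budgets and has worst-case regret at most $\varepsilon T$, with $\varepsilon=cr/2$. Theorem 1 applies for large $T$. Its three parts give, in order,

$$W^{-1/3}\le\varepsilon/c,\qquad\min\{T^{-1/4},Q^{-1/3}\}\le\varepsilon/c,\qquad Q^{-1}\le\varepsilon/c .$$

So $r\le r/2$, a contradiction. $\square$

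Theorem 3 does not depend on how ties among optimal prices are broken. The upper bound uses the most demanding choice, and the lower bound can take $\eta>0$.

## 6 Conclusions, Limitations, and Future Research

Asking the buyer first preserves the optimal regret rate, but at that rate it cannot prevent a nearly linear number of wasted queries in the worst case. Saving a polynomial factor of the sellers' time costs a polynomial factor in regret, and Theorem 3 gives the exchange rate.

Our bounds match only for budgets between $\log^4T$ and $T/\log T$, and we have not optimized the dependence on $L$. The budgets hold in expectation over the whole horizon. The algorithm also needs to know $T$ and $L$. Finally, the $\varepsilon^{-3}$ lower bounds use markets with many nearly optimal prices. It would be interesting to find the trade-off when the gain from trade has a sharp peak, or when the broker sees a context before choosing the price.

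## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

F. Bacchiocchi, M. Castiglioni, R. Colomboni, and A. Marchesi. Online bilateral trade with minimal feedback: Don't waste seller's time. In *NeurIPS*, 2025.

F. Bachoc, T. Cesari, and R. Colomboni. From fairness to efficiency in repeated bilateral trade. arXiv:2610.35141, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. No-regret learning in bilateral trade via global budget balance. In *STOC*, 2024.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Bilateral trade: A regret minimization perspective. *Mathematics of Operations Research*, 49(1):171–203, 2024.

H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.

R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, and S. Turchetta. Fixed price approximability of the optimal gain from trade. In *WINE*, 2017.

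Y. Jin. Tight regret bounds for bilateral trade under semi feedback. arXiv:2601.16412, 2026.

I. Juneja, C. Joe-Wong, and O. Yağan. Pairwise elimination with instance-dependent guarantees for bandits with cost subsidy. In *ICLR*, 2025.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

A. Lunghi, M. Castiglioni, and A. Marchesi. Better regret rates in bilateral trade via sublinear budget violation. In *SODA*, 2026.

R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29(2):265–281, 1983.

D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. In *NeurIPS*, 2022.

D. Sinha, K. A. Sankararaman, A. Kazerouni, and V. Avadhanula. Multi-armed bandits with cost subsidy. In *AISTATS*, 2021.

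## Appendix: Omitted Proofs

**Proof of Lemma 4.** We work on $[0,1]$. Let $\zeta=1/(4T)$. In the *thin* market, $B$ is uniform on $[1/2,3/4]$ and $S$ is uniform on $[3/4-\zeta,1-\zeta]$. Every optimal price lies in $(3/4-\zeta,3/4)$, so it is accepted by the buyer with probability at most $1/T$. Let $\bar n$ be the expected number of queries in this market.

In the *alternative* market, each seller is independently replaced, with probability $\rho=4\varepsilon$, by a *cheap* seller who is uniform on $[0,1/4]$. All densities are at most $4$. The price $1/2$ has expected gain at least $\rho(5/8-1/8)=2\varepsilon$. So the algorithm's expected total gain in this market is at least $\varepsilon T$.

Couple the two runs through the same random seed, buyers and original sellers. Let $\sigma$ be the first round at which the alternative run queries a cheap seller. The two runs make the same queries up to and including round $\sigma$. The replacements are independent of the thin run, so $\mathbb P[\sigma\le T]\le\rho\bar n$. Given $\sigma\le T$, the expected number of cheap sellers in rounds $\sigma,\dots,T$ is at most $1+\rho T$.

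A trade gains at most $1$ with a cheap seller and at most $\zeta$ with any other. Since $\varepsilon T\ge1$,

$$\varepsilon T\le\zeta T+\rho\bar n(1+\rho T)\le\tfrac14\varepsilon T+20\varepsilon^2T\,\bar n .$$

Thus $\bar n\ge3/(80\varepsilon)$. As $\varepsilon\le1/672$, the thin market has $Q_T\ge\bar n-1\ge1/(30\varepsilon)$. $\square$

**Proof of Lemma 5.** We drop the index $k$. Every sample satisfies $\hat Z=\hat F\hat G$, and so

$$G(\hat F-F)=(\hat Z-FG)-\hat F(\hat G-G). \tag{4}$$

Since $\hat A\le G$ and $\hat F,\hat C\le1$, it follows that

$$|\hat g-\tilde g|\le|\hat Z-FG|+2|\hat G-G|.$$

If the left side exceeds $x+y/n$, one of the two deviations exceeds $(x+y/n)/3$.

Let $\Sigma_n$ be a centered sum of $n$ i.i.d. Bernoulli variables, or its negative, and let $a,b>0$. By Hoeffding's lemma, $\exp(8a(\Sigma_n-an))$ is a supermartingale. Ville's inequality gives $\mathbb P[\exists n:\Sigma_n>an+b]\le e^{-8ab}$. Apply this to both signs of both deviations, with $a=x/3$ and $b=y/3$. The total probability is at most $4e^{-8xy/9}\le4e^{-xy/2}$. $\square$

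**Proof of Lemma 6.** Let $\mathcal E_1$ be the event that the scouting samples satisfy, for every $k$:

- (i) $\big|\frac1K\sum_{i>k}(\hat G_i-G_i)\big|\le\varepsilon$;
- (ii) $|\hat G_k-G_k|\le(G_k+\varepsilon)/4$;
- (iii) $|\hat Z_k-F_kG_k|\le(F_kG_k+\varepsilon)/4$;
- (iv) $G_k\big|\frac1K\sum_{i\le k}(\hat F_i-F_i)\big|\le\varepsilon$.

By Hoeffding's inequality, (i) fails with probability at most $2e^{-2KH\varepsilon^2}\le2T^{-3}$.

For (ii) and (iii), consider an average of $H$ Bernoulli variables with mean $x$, and put $s=(x+\varepsilon)/4$. By Bernstein's inequality, it deviates by more than $s$ with probability at most

$$2\exp\Big(-\frac{Hs^2}{2x+2s/3}\Big)\le2e^{-Hs/9}\le2e^{-H\varepsilon/36}\le2T^{-3}.$$

Condition (iv) is automatic if $G_k\le\varepsilon$. Otherwise, condition on buyers' valuations for which (ii) holds at all indices. Each $i\le k$ then has $H\hat G_i\ge HG_k/2$ queries, whose answers are independent Bernoulli variables with mean $F_i$. In $\hat C_k$, each of these answers has weight $1/(KH\hat G_i)$. The squared weights sum to at most $2/(KHG_k)$. By Hoeffding's inequality, (iv) fails with conditional probability at most $2e^{-KH\varepsilon^2/G_k}\le2T^{-3}$.

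A union bound gives $\mathbb P[\mathcal E_1^c]\le8KT^{-3}\le1/T$.

Now assume $\mathcal E_1$. By monotonicity and $1/K\le\varepsilon$,

$$A_k-\varepsilon\le\frac1K\sum_{i>k}G_i\le A_k,\qquad C_k\le\frac1K\sum_{i\le k}F_i\le C_k+\varepsilon .$$

So (i) gives $A_k-3\varepsilon\le\hat A_k\le A_k\le G_k$, and (iv) gives $G_k|\hat C_k-C_k|\le2\varepsilon$. Hence $|\tilde g_k-g_k|\le5\varepsilon$.

It remains to bound $u$. Multiply (4) by $\hat A_k/G_k\le1$ and use (ii) and (iii) to get

$$\hat A_k|\hat F_k-F_k|\le\hat A_k(F_k+\hat F_k)/4+\varepsilon/2 .$$

This also holds if $G_k=0$, because then $\hat A_k=0$. By (ii), $\hat C_k|\hat G_k-G_k|\le(\hat C_kG_k+\varepsilon)/4$. Adding the two bounds yields

$$|\hat g_{k,H}-\tilde g_k|\le(\hat g_{k,H}+\tilde g_k+3\varepsilon)/4 .$$

Thus $\hat g_{k,H}\le2\tilde g_k+\varepsilon$ and $\tilde g_k\le2\hat g_{k,H}+\varepsilon$. We also have $g^\star-6\varepsilon\le\max_k\tilde g_k\le g^\star+5\varepsilon$. It follows that $\max_k\hat g_{k,H}\le2g^\star+11\varepsilon$ and $g^\star\le2\max_k\hat g_{k,H}+7\varepsilon$. These are the claimed bounds on $u$. $\square$

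**Proof of Lemma 7.** For the search streams, define

$$X=\sup_n\Big(|\hat g_{k^\star,n}-\tilde g_{k^\star}|-\frac1{\varepsilon n}\Big)_+,\qquad Y_k=\sup_n\,n\big(|\hat g_{k,n}-\tilde g_k|-\varepsilon\big)_+ .$$

Integrating the tail bound of Lemma 5 gives $\mathbb E[X]\le8\varepsilon$ and $\mathbb E[Y_k]\le8/\varepsilon$. The index of $k^\star$ is always at least $\tilde g_{k^\star}-X\ge g^\star-6\varepsilon-X$.

Suppose that $p_k$ is posted $s+1$ times, with $s\ge1$. At its last selection its index was maximal, so

$$g^\star-6\varepsilon-X\le\hat g_{k,s}+\frac1{\varepsilon s}\le g_k+6\varepsilon+\frac{Y_k+1/\varepsilon}{s}.$$

The rounds at $p_k$ therefore cost at most $1+s(X+12\varepsilon)+Y_k+1/\varepsilon$. This bound also holds for $s=0$. Summing over $k$ and taking expectations gives at most $K+20\varepsilon N+9K/\varepsilon\le30\varepsilon N$. Dividing by $N$ gives the bound for a uniformly random round. $\square$

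**Proof of Lemma 8.** Since $\omega(N')\le2\varepsilon$, the validation score is within $7\varepsilon$ of $g_{\hat k}$. Hence

$$g_{\hat k}-20\varepsilon\le v\le g^\star-6\varepsilon\le\tilde g_{k^\star}.$$

On $\mathcal E$ we have $\hat g_{k^\star,n}+\omega(n)\ge\tilde g_{k^\star}\ge v$ for all $n$. So the descent never moves below $p_{k^\star}\ge p^\star$.

Suppose that it posts $p_k$ exactly $s+1$ times, with $s\ge1$. It did not leave after $s$ rounds, so $\tilde g_k+2\omega(s)\ge v$. This gives

$$g_k\ge g_{\hat k}-27\varepsilon-\frac{12\ell}{\varepsilon s}.$$

The rounds at $p_k$ thus cost at most $1+s(g^\star-g_{\hat k}+27\varepsilon)+12\ell/\varepsilon$, which also holds for $s=0$. Summing over the visited prices proves the lemma. $\square$

**Proof of Lemma 9.** The number of trades in the first $j$ blocks is binomial with parameters $jm$ and $\theta$.

(a) If $m\theta<2$, then $\theta<2\varepsilon$ and the claim holds. Otherwise, quitting after block $j$ requires at most half of the expected number of trades. Chernoff's bound gives

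$$\mathbb P[\text{quit}]\le\sum_{j\ge1}e^{-jm\theta/8}\le\frac8{m\theta}\le\frac{8\varepsilon}\theta .$$

(b) The probability of passing block $j$ is at most $\binom{jm}{j}\theta^j\le(em\theta)^j\le e^{-j}$. So screening lasts at most $m\sum_{j\ge0}e^{-j}\le2m$ rounds in expectation. It is passed with probability at most $1/T$, so later phases add at most one query in expectation.

(c) The function $A$ is continuous, with $\theta\le A(0)\le1$ and $A(1)=0$. Choose $z$ with $A(z)=\theta/2$. Using $FA\le g^\star$ and $A'=-G$, we obtain

$$\theta=\int_0^zFG+\int_z^1FG\le g^\star\int_0^z\frac GA+A(z)\le g^\star\log\frac2\theta+\frac\theta2 .$$

Rearranging proves the claim. $\square$
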